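\documentclass[11pt]{article}
\usepackage[margin=2.6cm]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{example}[theorem]{Example}
\newcommand{\E}{\mathbb E}
\newcommand{\PP}{\mathbb P}
\newcommand{\y}{\mathbf y}
\newcommand{\Y}{\mathbf Y}
\newcommand{\D}{\mathbf D}
\newcommand{\LL}{\mathbf L}
\newcommand{\bb}{\mathbf b}
\newcommand{\pp}{\mathbf p}
\newcommand{\bx}{\boldsymbol\xi}
\newcommand{\ba}{\boldsymbol\alpha}
\newcommand{\dd}{\,\mathrm d}
\newcommand{\eps}{\varepsilon}

\title{A sharp threshold for the optimality of bang strategies under simultaneous ruin at small discount rates}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
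\maketitle

\begin{abstract}
Two branches of an insurer share every claim in proportions $b_1,b_2$ and pay dividends until both surpluses are negative. Strietzel and Heinrich proved that bang strategies, in which the less profitable second branch pays out all it can, yield the optimal value if $b_1\le b_2$ and the first branch starts with at least as much capital per unit of risk. They left the other cases open. We show that, from these initial capitals, such strategies always yield at least the fraction $\min\{1,b_2/b_1\}$ of the optimal value, and that this constant is best possible. Our main result assumes claims with an exponential moment, distinct positive safety loadings and a sufficiently small discount rate. It replaces the bound $1$ on $b_1/b_2$ by a ratio of two ruin exponents, which exceeds $1$ under Cram\'er's condition. Below this threshold bang strategies yield exactly the optimal value from those initial capitals. Above it no bang strategy is optimal from any initial capital.
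\end{abstract}

\noindent\textbf{Keywords:} bang strategy; degenerate risk model; dividends; Lundberg exponent; simultaneous ruin; stochastic control

\section{Introduction}

An insurer that distributes its surplus has to weigh early payments against an early ruin. If the company has several branches and survives as long as one of them is solvent, it must also decide which branch should keep the reserve.

For a single branch, the dividend problem goes back to de Finetti \cite{DF}. Gerber \cite{G} showed that band strategies solve it in the Cram\'er--Lundberg model. Conditions for the optimality of a single barrier are given in \cite{Lo}, and a reward for survival is added in \cite{TA}. See \cite{Av} for a survey and \cite{AM} for the dynamic programming approach.

We work with the \emph{degenerate bivariate risk model}
\[
X_i(t)=x_i+c_it-b_iS(t),\qquad i=1,2,
\]
where $b_i,c_i>0$, $b_1+b_2=1$, and $S$ is a compound Poisson process with rate $\lambda$ whose generic claim $U>0$ has distribution function $F$. The branches are labelled so that $p_1:=c_1/b_1\ge p_2:=c_2/b_2$. Ruin probabilities in this model are analysed in \cite{APP}, and dividends up to the first ruin of a branch in \cite{CP,AMP}.

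Strietzel and Heinrich \cite{SH} study dividends, discounted at rate $q>0$, up to \emph{simultaneous} ruin. They introduce \emph{bang strategies}. In one of type $1$, branch two pays as much as it can and only branch one is controlled; in type $2$ the roles are exchanged. Their main theorem \cite[Section 4]{SH} states that type $1$ is optimal if $b_1\le b_2$ and $x_1/b_1\ge x_2/b_2$. They ask what happens when either condition fails. We know of no later result on these questions.

We first extend their theorem to all proportions: if $x_1/b_1\ge x_2/b_2$, type $1$ yields at least the fraction $\min\{1,b_2/b_1\}$ of the optimal value, and this is sharp (Theorem~\ref{thm:factor}). Our main result, Theorem~\ref{thm:main}, concerns exact optimality under the assumption
\begin{equation}\tag{H}\label{H}
\lambda\E U<p_2<p_1,\qquad \kappa(\theta):=\lambda(\E e^{\theta U}-1)<\infty\ \text{ for some }\theta>0 .
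\end{equation}
Put
\begin{equation}\label{eq:R}
\mathcal A=\{\ba\in[0,\infty)^2:\ \kappa(\alpha_1+\alpha_2)\le p_1\alpha_1+p_2\alpha_2\},\qquad R_i=\max_{\ba\in\mathcal A}\alpha_i .
\end{equation}
Then $R_1\ge R_2>0$, and $R_1>R_2$ whenever branch one has an adjustment coefficient. We prove that for all sufficiently small $q$ the condition $b_1\le b_2$ can be replaced by
\[
b_1/b_2<R_1/R_2 ,
\]
whereas for $b_1/b_2>R_1/R_2$ no bang strategy of either type is optimal from any initial capital. The ratio $R_i/b_i$ is the exponential rate at which money held in branch $i$ reduces the probability of simultaneous ruin, so the threshold compares what a unit of reserve achieves in the two branches. The condition on the initial capital cannot be dropped either. If \eqref{H} holds, $F$ has full support and $0\le x_1/b_1<x_2/b_2$, then no bang strategy is optimal for small $q$ (Corollary~\ref{cor}).

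Section~\ref{S2} fixes notation and collects standard tools. Section~\ref{S3} gives a two-term expansion of the value functions as $q\downarrow0$. The theorems on bang strategies are proved in Section~\ref{S4}. In Section~\ref{S5} we compute the threshold for exponential claims and show that some restriction on $q$ is necessary.

\section{Preliminaries}\label{S2}

Bold letters denote vectors, inequalities between vectors are componentwise, $\mathbf e_1,\mathbf e_2$ are the unit vectors and $\mathbf e=(1,1)$. As in \cite{SH}, a branch may pay only out of a non-negative surplus.

\begin{definition}
A strategy $\LL=(L_1,L_2)$ is \emph{admissible} if it is non-decreasing, left-continuous and adapted to the natural filtration of $S$, if $\LL(0)=\mathbf 0$, and if $\mathrm dL_i$ is carried by $\{t:X_i(t)\ge L_i(t+)\}$ for $i=1,2$. It is kept constant from the ruin time
\[
\tau=\inf\{t:X_1(t)<L_1(t)\text{ and }X_2(t)<L_2(t)\}
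\]
onwards.
\end{definition}

Following \cite{APP}, we measure each surplus per unit of risk:
\[
y_i=x_i/b_i,\qquad D_i=L_i/b_i,\qquad \bx(t)=\y+\pp t-S(t)\mathbf e,\qquad \Y=\bx-\D .
\]
Value functions are regarded as functions of $\y\in\mathcal S:=\{y_1\vee y_2\ge0\}$ and vanish outside $\mathcal S$. Thus
\[
V^{\LL}(\y)=\E\int_{[0,\tau)}e^{-qt}\,\bb\cdot\mathrm d\D(t),\qquad V(\y)=\sup_{\LL}V^{\LL}(\y).
\]
We write $\mathcal D_1=\{\y\in\mathcal S:y_1\ge y_2\}$, $\bar c=c_1+c_2$ and $\mu=\bar c-\lambda\E U$.

Admissibility implies
\begin{equation}\label{eq:Dstar}
D_i(t)\le D_i^*(t):=\sup_{s<t}\xi_i(s)^+\qquad(D_i^*(0)=0).
\end{equation}
A strategy is of \emph{type $1$} if $D_2=D_2^*$ until ruin, and of \emph{type $2$} if $D_1=D_1^*$ until ruin. The suprema of $V^{\LL}$ over these classes are $V^{*1}$ and $V^{*2}$. We say that type $i$ is optimal at $\y$ if $V^{*i}(\y)=V(\y)$; attainment of the suprema is neither used nor claimed. Set $Z=\xi_2-D_2^*$. Then $Z\le Y_2$, $Z(t+)\le0$, and $Z<0$ at every claim. Hence for $y_1\ge0$ a type $1$ strategy is ruined exactly when $Y_1$ becomes negative, and symmetrically for type $2$.

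The letter $W$ stands either for $V$ on $\mathcal S$ or for $V^{*1}$ on $\{y_1\ge0\}$. In both cases $W$ is non-decreasing and, by paying a lump sum,
\begin{equation}\label{eq:lump}
W(\y+h\mathbf e_i)\ge W(\y)+b_ih\qquad(y_i,h\ge0).
\end{equation}
Raising $y_2$ by $h$ raises $D_2^*$ by at most $h$ and does not change the ruin time of a type $1$ strategy. Therefore
\begin{equation}\label{eq:z}
V^{*1}(m,z+h)\le V^{*1}(m,z)+b_2h\qquad(m,h\ge0,\ z\in\mathbb R).
\end{equation}
Waiting for a claim-free time $t$ gives $W(\y)\ge e^{-(q+\lambda)t}W(\y+\pp t)$, so $W$ is continuous.

For a strategy in the class defining $W$ and a stopping time $\sigma$, the dynamic programming principle reads
\begin{equation}\label{eq:dpp}
V^{\LL}(\y)\le\E\Big[\int_{[0,\sigma]}e^{-qt}\,\bb\cdot\mathrm d\D(t)+e^{-q\sigma}W(\Y(\sigma+))1_{\{\sigma<\tau\}}\Big]\le W(\y).
\end{equation}
The first inequality follows by conditioning, and it holds on all of $\mathcal S$ for each of $V,V^{*1},V^{*2}$. For $W=V$ the second is \cite[Proposition 4]{SH} combined with \eqref{eq:lump}. Its proof pastes nearly optimal strategies over a countable partition. It applies equally to $V^{*1}$, since this function is continuous and pasting preserves type $1$.

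On $[0,\infty)^2$ we define
\[
G_W(\y)=W(\y)-\bb\cdot\y,\qquad G_W^*=\sup G_W .
\]
The function $G_W$ is non-decreasing with values in $[0,\bar c/q]$. For $W=V^{*1}$ it depends only on $y_1$, and we denote it by $f(y_1)$. By \eqref{eq:z},
\begin{equation}\label{eq:f}
V^{*1}(m,z)\ge b_1m+b_2z+f(m)\qquad(m\ge0),\quad\text{with equality if }z\ge0 .
\end{equation}
It therefore suffices to study $G_W$ on the set $\mathcal Q_W$, where $\mathcal Q_V=[0,\infty)^2$ and $\mathcal Q_{V^{*1}}=[0,\infty)\times\{0\}$. Let $\tau_0=\inf\{t\ge0:\bx(t)\notin\mathcal S\}$ be the ruin time without dividends. Then
\begin{equation}\label{eq:wait}
W(\y)\ge\E\big[e^{-q\sigma}W(\bx(\sigma));\ \sigma<\tau_0\big],\qquad\y\in\mathcal Q_W .
\end{equation}
For $V$ this is \eqref{eq:dpp} with no payments. For $V^{*1}$ take $D_1=0$ in \eqref{eq:dpp} and use \eqref{eq:z}.

Let $\psi(\y)=\PP(\tau_0<\infty)$, and let $\psi_i(y_i)$ be the probability that $\xi_i$ ever becomes negative. On $\mathcal D_1$ we have $\psi(\y)=\psi_1(y_1)$. Under \eqref{H}, $\psi_1$ is continuous and strictly decreasing on $[0,\infty)$, and $\psi_1(0)<1$.

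Under \eqref{H} the set $\mathcal A$ in \eqref{eq:R} is compact and contains all small $\ba\ge\mathbf 0$, and
\begin{equation}\label{eq:Rformula}
R_1=\max\{\theta:\kappa(\theta)\le p_1\theta\},\qquad
R_2=\max_{\theta\ge0}\min\Big\{\theta,\frac{p_1\theta-\kappa(\theta)}{p_1-p_2}\Big\}.
\end{equation}
Hence $0<R_2\le R_1$, and Cram\'er's condition $\kappa(R_1)=p_1R_1$ implies $R_2<R_1$. The number $R_2$ can exceed the adjustment coefficient of branch two.

The next lemma is known in substance, see \cite{Co,APP}. We include a proof that needs only \eqref{H}.

\begin{lemma}\label{lem:ruin}
Assume \eqref{H}. Then $\psi(\y)\le e^{-\ba\cdot\y}$ for all $\ba\in\mathcal A$ and $\y\in\mathbb R^2$. For every $\delta>0$ there is $k>0$ such that
\[
\psi(\y)\ge k\,e^{-(1+\delta)(R_1y_1+R_2y_2)},\qquad\y\ge\mathbf 0 .
\]
\end{lemma}

\begin{proof}
The upper bound follows by stopping the supermartingale $e^{-\ba\cdot\bx(t)}$ at $\tau_0$. The strong Markov property and monotonicity give $\psi(\y)\ge\psi(y_1,0)\psi(0,y_2)$. As $\psi$ is positive and monotone, it remains to show that $\limsup_{u\to\infty}-u^{-1}\log\psi(u\mathbf e_i)\le R_i$.

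Fix $t>0$ and let $a$ be the larger coordinate of $\mathbf e_i+\pp t$. Then $\psi(u\mathbf e_i)\ge\PP(S(ut)>ua)$. By Cram\'er's theorem, $-u^{-1}\log\PP(S(ut)>ua)$ converges to
\[
\sup_{\theta\ge0}\{\theta a-t\kappa(\theta)\}
=\sup_{\ba\ge\mathbf 0}\big\{\alpha_i+t\big(\ba\cdot\pp-\kappa(\alpha_1+\alpha_2)\big)\big\}.
\]
This is the Lagrange dual function of the convex programme \eqref{eq:R}, and it is infinite at $t=0$. Small $\ba\neq\mathbf 0$ satisfy the constraint strictly. By Slater's theorem the infimum over $t>0$ is $R_i$.
\end{proof}

\section{The optimal value function}\label{S3}

In this section \eqref{H} holds, $\ell=\log(1/q)$, and $q$ is sufficiently small. Positive constants $k,C$ and the bounds implicit in $O(\cdot)$ and $o(\cdot)$ do not depend on $q$, the initial capital or the strategy. We treat $V$ and $V^{*1}$ together and abbreviate $G=G_W$, $G^*=G_W^*$.

A non-negative branch that pays at the normalized rate $(p_2-\lambda\E U)/2$ stays non-negative forever with probability bounded away from zero. Thus there is $k_0>0$ with
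\begin{equation}\label{eq:k0}
W\ge k_0/q .
\end{equation}
We shall often stop at
\[
\varrho=\inf\{t:p_2t-S(t)=\ell^2\},
\]
which is almost surely not a claim time. For $\y\ge\mathbf 0$, both coordinates of $\bx(\varrho)$ are at their running maxima and are at least $\ell^2$. By \eqref{eq:Dstar}, $\Y(\varrho+)\ge\mathbf 0$ under every strategy. Chernoff's inequality gives $\PP(\varrho>t)\le e^{C\ell^2-kt}$. Together with Lemma~\ref{lem:ruin} this yields
\begin{equation}\label{eq:rho}
\E[1+\varrho^2;\ \varrho>\ell^3]=O(q^2),\qquad\PP(\varrho<\tau_0<\infty)=O(q^2).
\end{equation}

Our first lemma converts a reduction of the ruin probability into a gain in value.

\begin{lemma}\label{lem:post}
If $\y,\y'\in\mathcal Q_W$ and $\y\le\y'\le\ell^2\mathbf e$, then
\[
G(\y')-G(\y)\ge\frac kq\big(\psi(\y)-\psi(\y')\big)-\ell^7\big(q+\psi(\y')\big).
\]
\end{lemma}

\begin{proof}
Take a strategy from $\y$ in the class defining $W$. Let $\bx'$ and $\tau_0'$ refer to the uncontrolled process started at $\y'$ with the same claims, so that $\tau\le\tau_0\le\tau_0'$. Put $\sigma=\varrho\wedge\tau$ and $B=\bb\cdot(\y'-\y+\D(\sigma+))\le\ell^2+\bar c\varrho$. By \eqref{eq:dpp},
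\[
V^{\LL}(\y)+\bb\cdot(\y'-\y)\le\E B+\E\big[e^{-q\varrho}W(\Y(\varrho+));\varrho<\tau\big].
\]
By \eqref{eq:wait} at $\sigma$, \eqref{eq:lump} and \eqref{eq:k0},
\[
W(\y')\ge\E\big[e^{-q\varrho}\big(B+W(\Y(\varrho+))\big);\varrho<\tau\big]+\frac{k_0}q\E\big[e^{-q\tau};\tau<\varrho\wedge\tau_0'\big].
\]
Let $P=\PP(\tau<\varrho\wedge\tau_0')$. Then
\[
\psi(\y)-O(q^2)\le\PP(\tau<\varrho)\le P+\psi(\y').
\]
Subtract the first estimate from the second, and use \eqref{eq:rho} to discard $\{\varrho>\ell^3\}$. This gives
\[
G(\y')-\big(V^{\LL}(\y)-\bb\cdot\y\big)\ge\frac{k_0}{2q}P-C\ell^3\big(q\ell^3+P+\psi(\y')\big).
\]
For small $q$ we have $C\ell^3\le k_0/(4q)$. Insert the lower bound for $P$ and take the supremum over the strategies.
\end{proof}

Next we determine how much reserve it is worth holding. Set
\[
\beta_V=\min\{b_1/R_1,\ b_2/R_2\},\qquad\beta_{V^{*1}}=b_1/R_1 .
\]

\begin{proposition}\label{prop:max}
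The supremum $G_W^*$ is attained at a point $\y_W^*\in\mathcal Q_W$ such that, as $q\downarrow0$,
\[
\bb\cdot\y_W^*=(2\beta_W+o(1))\ell,\qquad G_W^*=\frac\mu q-(2\beta_W+o(1))\ell .
\]
\end{proposition}

\begin{proof}
Write $\beta=\beta_W$. After a claim, let $\zeta$ be the time that $\xi_2$ needs to regain its level just before the claim. This is the busy period of an $M/G/1$ queue, so $\E\zeta=\E U/(p_2-\lambda\E U)$ and $\E\zeta^2<\infty$. Over this cycle, claim included, $\bx$ moves by $(p_1-p_2)\zeta\mathbf e_1$, and both coordinates are largest at its end. With $\nu=\lambda\E\zeta$ and $\eta=b_1(p_1-p_2)=\bar c-p_2$ we have
\begin{equation}\label{eq:id}
\bar c+\eta\nu=(1+\nu)\mu .
\end{equation}

\emph{Step 1: a lower bound for $G^*$.} Start at $\mathbf z=(2\ell/R_i)\mathbf e_i$ and pay all premia until the first claim. Pay nothing during the ensuing cycle. At its end, return to $\mathbf z$ by a lump sum from branch one, and repeat. For $i=1$ this strategy is of type $1$.

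Let $N$ be the event that the first cycle is survived. Lemma~\ref{lem:ruin}, with $\ba\in\mathcal A$ such that $\alpha_i=R_i$, gives
\[
\PP(N^c)\le\E\psi(\mathbf z-U\mathbf e)\le q^2\,\E e^{(\alpha_1+\alpha_2)U}\le Cq^2 .
\]
The value $g$ of the strategy solves $(q+\lambda)g=\bar c+\lambda\E[e^{-q\zeta}(g+\eta\zeta);N]$. By the Cauchy--Schwarz inequality, $\E[\zeta;N^c]=O(q)$. Using \eqref{eq:id}, we obtain
\[
g\ge\frac{\bar c+\eta\nu-O(q)}{(1+\nu)q+O(q^2)}=\frac\mu q-O(1).
\]
Consequently
\begin{equation}\label{eq:K}
K:=\mu/q-G^*\le2\beta\ell+C .
\end{equation}

\emph{Step 2: small reserves.} Fix $\eps\in(0,1)$ and put $n=(2-\eps)\beta\ell$. If $\y\in\mathcal Q_W$ and $\bb\cdot\y\le n$, then $R_1y_1+R_2y_2\le(2-\eps)\ell$. Hence $\psi(\y)\ge q^{2-\eps/2}$ for small $q$, by Lemma~\ref{lem:ruin}. Lemma~\ref{lem:post} with $\y'=(\ell^2,y_2)$ shows that
\begin{equation}\label{eq:small}
G(\y)\le G^*-q^{1-\eps/3}\qquad(\y\in\mathcal Q_W,\ \bb\cdot\y\le n).
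\end{equation}

\emph{Step 3: the value after a claim.} Let a claim occur at $\y\in\mathcal Q_W$, and apply the first inequality in \eqref{eq:dpp} from the claim to the end of the cycle. If ruin occurs in the cycle, the payoff is at most $\bb\cdot\y+\eta\zeta$, by \eqref{eq:Dstar}. Otherwise the cycle ends at some $\Y\in\mathcal Q_W$, the dividends total $\bb\cdot\y+\eta\zeta-\bb\cdot\Y$, and the payoff is at most
\[
\bb\cdot\y+\eta\zeta+e^{-q\zeta}G(\Y)-(1-e^{-q\zeta})\,\bb\cdot\Y .
\]
In every case the payoff is bounded by
\[
\bb\cdot\y+\eta\zeta+e^{-q\zeta}G^*-(1-e^{-q\zeta})\,n\,1_{\{\zeta\le\ell\}} .
\]
Indeed, this is clear if $\zeta>\ell$ or $\bb\cdot\Y>n$. In the other cases it follows from \eqref{eq:small} or \eqref{eq:k0}, because $q\ell n\le e^{-q\ell}q^{1-\eps/3}$.

Now $\E e^{-q\zeta}\le1-q\E\zeta+Cq^2$ and $\E[1-e^{-q\zeta};\zeta\le\ell]\ge q\E\zeta-Cq/\ell$. With $G^*\le\bar c/q$ and \eqref{eq:id} we conclude that
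\begin{align*}
\Lambda(\y)&:=\bar c+\lambda\E W(\y-U\mathbf e)-(q+\lambda)(\bb\cdot\y+G^*)\\
&\phantom{:}\le q\big((1+\nu)K-\nu n+C-\bb\cdot\y\big).
\end{align*}
Thus $\Lambda(\y)\le-q$ whenever $\bb\cdot\y>n':=(1+\nu)K-\nu n+C+1$.

\emph{Step 4: large reserves.} Before the first claim every strategy is deterministic. Let $\y(t)\in\mathcal Q_W$ be its path from $\y\in\mathcal Q_W$, and let $t_0=\inf\{t:\bb\cdot\y(t+)\le n'\}\in[0,\infty]$. Apply \eqref{eq:dpp} at the earlier of $t_0$ and the first claim, and integrate $\bb\cdot\mathrm d\D=\bar c\dd t-\bb\cdot\mathrm d\y$ by parts. We get
\[
V^{\LL}(\y)-\bb\cdot\y-G^*\le\int_0^{t_0}e^{-(q+\lambda)t}\Lambda(\y(t))\dd t+e^{-(q+\lambda)t_0}\big(G(\y(t_0+))-G^*\big).
\]
Suppose that $G^*$ is not attained on the compact set $\{\y\in\mathcal Q_W:\bb\cdot\y\le n'\}$. Then $G\le G^*-h$ on this set for some $h>0$. The last display gives $G\le G^*-\min\{h,q/(q+\lambda)\}$ on all of $\mathcal Q_W$, which is absurd.

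So maximizers exist, and we let $\y_W^*$ be one with least $\bb\cdot\y$. By \eqref{eq:small}, $n<\bb\cdot\y_W^*\le n'$. The inequality $n<n'$ gives $K\ge n-C$, and \eqref{eq:K} gives $n'\le(2+\nu\eps)\beta\ell+C$. Since $\eps$ was arbitrary, both assertions follow.
\end{proof}

\begin{theorem}\label{thm:exp}
Assume \eqref{H}. As $q\downarrow0$, uniformly in $\y\ge\mathbf 0$,
\begin{align*}
V(\y)&=\bb\cdot\y+\big(1-\psi(\y)\big)\Big(\frac\mu q-2\min\Big\{\frac{b_1}{R_1},\frac{b_2}{R_2}\Big\}\log\frac1q\Big)+o\Big(\log\frac1q\Big),\\
V^{*1}(\y)&=\bb\cdot\y+\big(1-\psi_1(y_1)\big)\Big(\frac\mu q-\frac{2b_1}{R_1}\log\frac1q\Big)+o\Big(\log\frac1q\Big).
\end{align*}
\end{theorem}

\begin{proof}
By Proposition~\ref{prop:max} it suffices to prove $G=(1-\psi)G^*+O(1)$ on $\mathcal Q_W$. We may assume $\y\le\ell^2\mathbf e$, because $G$ and $\psi$ are monotone and $\psi=O(q^2)$ once a coordinate reaches $\ell^2$. Put
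\[
H=\E\big[\bb\cdot\bx(\varrho)+e^{-q\varrho}G^*;\ \varrho<\tau_0\big].
\]
Since $\bx(\varrho)\ge\y_W^*$, we have $G(\bx(\varrho))=G^*$. So \eqref{eq:wait} and \eqref{eq:rho} give the first of the inequalities
\[
H-o(1)\le W(\y)\le H+\E[\bb\cdot\y+\bar c\tau_0;\ \tau_0<\varrho],
\]
and \eqref{eq:Dstar} and \eqref{eq:dpp} give the second.

We have $e^{-q\varrho}G^*=G^*-\mu\varrho+O(q\ell\varrho+q\varrho^2)$. Stopping the martingale $\bb\cdot\bx(t)-\mu t$ at the integrable time $\varrho\wedge\tau_0$ yields
\[
H=\bb\cdot\y+(1-\psi(\y))G^*+\E[\mu\tau_0-\bb\cdot\bx(\tau_0);\ \tau_0<\varrho]+o(1).
\]
The last expectation is non-negative, which proves the lower bound. In the upper bound the two expectations add up to $\E[\mu\tau_0+S(\tau_0);\tau_0<\varrho]$. This is at most $(\mu+p_1)\E T$, where $T=\sup\{t:S(t)\ge p_1t\}$. Finally $\E T<\infty$, because the maximal inequality gives $\PP(T>t)\le e^{-(p_1\theta-\kappa(\theta))t}$ for small $\theta>0$.
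\end{proof}

\section{Bang strategies}\label{S4}

We begin with a construction due to Strietzel and Heinrich \cite[Section 4]{SH}, in which branch one follows the larger of two given surpluses. It does not need \eqref{H}. Consider any strategy from a point $\y$ with $y_1\ge0$, and put $m=y_1\vee y_2$ and $M=Y_1\vee Y_2$. Up to $\tau$, define
\[
\widehat D_1(t)=\min_{i=1,2}\{m-y_i+(p_1-p_i)t+D_i(t)\},\qquad\widehat D_2=D_2^* .
\]
Since $p_1\ge p_2$, this is an admissible type $1$ strategy from $(m,y_2)$. Its surplus is $(M,Z)$ and its ruin time is $\tau$. We call it the \emph{tracking strategy}.

\begin{theorem}\label{thm:factor}
For every claim distribution, all $\lambda,q>0$ and all $p_1\ge p_2>0$,
\[
V^{*1}\ge\min\{1,b_2/b_1\}\,V\qquad\text{on }\mathcal D_1 .
\]
For given $b_1,b_2$, no larger constant is valid for all these models.
\end{theorem}

\begin{proof}
For $\y\in\mathcal D_1$, both $\xi_2$ and its increments are dominated by those of $\xi_1$. Hence $Z\le\xi_1-D_1^*\le Y_1$. As also $Z\le Y_2$, we get $M+Z\le Y_1+Y_2$, that is, $\widehat D_1+\widehat D_2\ge D_1+D_2$. If $b_1\le b_2$, this and $\widehat D_2\ge D_2$ give $\bb\cdot\widehat\D\ge\bb\cdot\D$, which is the result of \cite{SH}. If $b_1>b_2$, then $\bb\cdot\widehat\D\ge b_2(D_1+D_2)\ge(b_2/b_1)\,\bb\cdot\D$. Integration by parts proves the inequality.

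For sharpness let $b_1>b_2$, $\lambda=p_1=p_2=1$, $U\sim\mathrm{Exp}(1)$ and $\y=\mathbf 0$. Then $\xi_1=\xi_2$ is a martingale and the deficit at ruin has mean one. So $\xi_1$ reaches $u$ before $\tau_0$ with probability $1/(1+u)$. Therefore, as $q\downarrow0$,
\[
J_q:=\E\int_0^{\tau_0}e^{-qt}\dd D_1^*(t)\ \longrightarrow\ \int_0^\infty\frac{\mathrm du}{1+u}=\infty .
\]
The strategy $\D=(D_1^*,0)$ shows that $V(\mathbf 0)\ge b_1J_q$. Every type $1$ strategy satisfies $\E D_1(t\wedge\tau)=-\E Y_1(t\wedge\tau)\le1$. Hence $V^{*1}(\mathbf 0)\le b_1+b_2J_q$, and $V^{*1}(\mathbf 0)/V(\mathbf 0)\to b_2/b_1$.
\end{proof}

We come to the main result.

\begin{theorem}\label{thm:main}
Assume \eqref{H}. There is $q_0>0$, depending on the model but not on the initial capital, such that the following holds for all $q\in(0,q_0)$.
\begin{enumerate}
\item[(a)] If $b_1/b_2<R_1/R_2$, then $V=V^{*1}$ on $\mathcal D_1$. Moreover $V(\y)=V^{*1}(\y)$ for all $\y\ge\mathbf 0$ with $b_1y_1\ge a_q$, for a level $a_q\sim(2b_1/R_1)\log(1/q)$.
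\item[(b)] If $b_1/b_2>R_1/R_2$, then $V>V^{*1}$ everywhere on $\mathcal S$.
\item[(c)] Whatever the value of $b_1/b_2$, we have $V>V^{*2}$ everywhere on $\mathcal S$.
\end{enumerate}
\end{theorem}

In case (a) we have $\beta_V=\beta_{V^{*1}}$, and we take for $a_q$ the larger of the two numbers $\bb\cdot\y_W^*$ from Proposition~\ref{prop:max}. The proof of (a) rests on two lemmas, for which we assume \eqref{H} and $1<b_1/b_2<R_1/R_2$. For $y_1\ge0$ and $m=y_1\vee y_2$, define
\[
d(\y)=V(\y)-V^{*1}(m,y_2)+b_1(m-y_1).
\]
Then $d=V-V^{*1}$ on $\mathcal D_1$, and $d(\y)=G_V(\y)-f(m)$ for $\y\ge\mathbf 0$. Thus $d^*:=\sup_{\y\ge\mathbf 0}d(\y)$ is finite and non-negative. Our aim is to show that $d^*=0$. For $\eps\ge0$ let
\[
\mathcal B_\eps=\{\y:\ y_1\ge0,\ \bb\cdot\y\le b_1y_2-\eps\}.
\]
Because $b_1>b_2$, points of this closed set satisfy $y_2\ge\eps$ and $y_2-y_1\ge(b_2/b_1)y_2$.

The first lemma says that a strategy cannot gain more than $\eps$ over its tracking strategy without entering $\mathcal B_\eps$.

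\begin{lemma}\label{lem:stop}
Let $y_1\ge0$ and $\eps>0$. For a strategy from $\y$ put $\sigma=\inf\{t<\tau:\Y(t+)\in\mathcal B_\eps\}$, with $\inf\emptyset=\infty$. Then
\[
d(\y)\le\sup_{\LL}\E\big[\eps(1-e^{-q\sigma})+e^{-q\sigma}d(\Y(\sigma+))\big],
\]
where terms carrying the factor $e^{-q\sigma}$ vanish on $\{\sigma=\infty\}$.
\end{lemma}

\begin{proof}
Set
\[
\Delta=\bb\cdot\Y-b_1M-b_2Z,\qquad\Theta=b_1(Y_2-Y_1)-b_2(Y_2-Z).
\]
Then $\Delta(0)=-b_1(m-y_1)$ and $\Delta-\Delta(0)=\bb\cdot(\widehat\D-\D)$. In particular, claims do not move $\Delta$. We have $\Delta\ge0$ if $Y_1\ge Y_2$, and $\Delta=-\Theta$ otherwise.

We claim that $\Delta(t+)\ge-\eps$ for $t<\sigma\wedge\tau$. The process
\[
\Theta(t)-b_1D_1(t)=b_1(y_2-y_1)-b_1(p_1-p_2)t-(b_1-b_2)D_2(t)-b_2D_2^*(t)
\]
is non-increasing. Consider the times $s\le t$ with $Y_1(s+)\ge0$. At these times $\Theta(s+)<\eps$, because $Z(s+)\le0$ and $\Y(s+)\notin\mathcal B_\eps$. They include $0$ and carry $\mathrm dD_1$ on $[0,t]$, so we can choose $s$ among them with $D_1(s+)$ arbitrarily close to $D_1(t+)$. It follows that $\Theta(t+)\le\eps$, and the claim is proved.

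Integration by parts up to $\sigma\wedge\tau$ now gives
\[
\int_{[0,\sigma]}e^{-qt}\,\bb\cdot\mathrm d(\D-\widehat\D)(t)\le\Delta(0)+\eps(1-e^{-q\sigma})-e^{-q\sigma}\Delta(\sigma+).
\]
On $\{\sigma<\infty\}$ we have $\Y(\sigma+)\ge\mathbf 0$, so by \eqref{eq:f}
\[
V(\Y(\sigma+))-V^{*1}(M(\sigma+),Z(\sigma+))\le\Delta(\sigma+)+d(\Y(\sigma+)).
\]
Apply the first inequality in \eqref{eq:dpp} to the given strategy with $W=V$, and the second to its tracking strategy with $W=V^{*1}$. Subtracting and inserting the last two displays, we find that $V^{\LL}(\y)-V^{*1}(m,y_2)-\Delta(0)$ is at most the expectation in the statement. It remains to take the supremum.
\end{proof}

The second lemma shows that entering $\mathcal B_\eps$ with a moderate total reserve has a definite cost.

\begin{lemma}\label{lem:cost}
For small $q$, every $\y\in\mathcal B_0\setminus\{\mathbf 0\}$ with $\bb\cdot\y\le a_q+p_1$ satisfies
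\[
d(\y)\le d^*-\min\{q,y_2\}.
\]
\end{lemma}

\begin{proof}
Without claims or dividends, the two coordinates meet at time $s=(y_2-y_1)/(p_1-p_2)$ at the level $w=y_2+p_2s$. On $\mathcal B_0$, both $s$ and $w$ lie between $ky_2$ and $Cy_2$.

\emph{Near the origin.} Up to time $s$, the dividends total at most $w$, both coordinates are at most $w$, and any claim larger than $w$ causes ruin. With $\bar F=1-F$, \eqref{eq:dpp} gives
\[
V(\y)\le w+e^{-\lambda\bar F(w)s}V(w,w)\le2w+d^*+e^{-\lambda\bar F(w)s}f(w).
\]
Branch one needs only the time $p_2s/p_1$ to rise from $y_2$ to $w$. Hence $f(y_2)\ge e^{-(q+\lambda)p_2s/p_1}f(w)-w$, and
\[
d(\y)\le d^*+3w-f(w)\big(e^{-(q+\lambda)p_2s/p_1}-e^{-\lambda\bar F(w)s}\big).
\]
We have $p_2<p_1$ and $\bar F(0+)=1$. So there is $u_0>0$, independent of $q$, such that the bracket is at least $ky_2$ for $y_2\le u_0$ and small $q$. Since $f\ge f(0)\ge k_0/q$, we obtain $d(\y)\le d^*-y_2$ in this range.

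\emph{Away from the origin.} Let $y_2\ge u_0$ and $\y'=(y_2,y_2)$. Because $R_2<R_1b_2/b_1$ and $\bb\cdot\y\le b_1y_2$, there is $\delta\in(0,1/3)$ such that
\[
R_1y_1+R_2y_2\le(1-3\delta)(R_1/b_1)\,\bb\cdot\y\qquad\text{on }\mathcal B_0 .
\]
By Lemma~\ref{lem:ruin},
\[
\psi(\y)\ge k\exp\big(-(1-2\delta)(R_1/b_1)\,\bb\cdot\y\big).
\]
Inserting $\bb\cdot\y\le a_q+p_1$ gives $\psi(\y)\ge q^{2-\delta}$ for small $q$. Inserting $\bb\cdot\y\le b_1y_2$ instead gives $\psi(\y)\ge2e^{-R_1y_2}\ge2\psi(\y')$ for $y_2\ge u_1$, with $u_1$ independent of $q$.

For $u_0\le y_2\le u_1$, run the processes from $\y$ and $\y'$ with the same claims, and keep only the event that no claim occurs up to time $s$. This yields
\[
\psi(\y)-\psi(\y')\ge e^{-\lambda s}\big(\psi_1(w)-\psi_1(w+y_2-y_1)\big),
\]
which is bounded away from zero by compactness. Thus $\psi(\y)-\psi(\y')\ge k\psi(\y)$ whenever $y_2\ge u_0$. As $y_2=O(\ell)$, Lemma~\ref{lem:post} applies, and for small $q$ it gives
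\[
d(\y')-d(\y)=G_V(\y')-G_V(\y)\ge(k/q-\ell^7)\psi(\y)-q\ell^7\ge q .
\]
Since $d(\y')\le d^*$, the lemma follows.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
(a) For $b_1\le b_2$ the first assertion is contained in Theorem~\ref{thm:factor}, so let $b_1>b_2$. Define
\[
\mathcal K=\big\{\y\ge\mathbf 0:\ \min\{\bb\cdot\y,\ b_1(y_1\vee y_2)\}\le a_q\big\}.
\]
If $\y\ge\mathbf 0$ lies outside $\mathcal K$, then $f(y_1\vee y_2)=\max f$, and so $d(\y)\le G_V^*-\max f\le d(\y_V^*)$. As $\y_V^*\in\mathcal K$, we have $d^*=\sup_{\mathcal K}d$.

Suppose that $d^*>0$. Apply Lemma~\ref{lem:stop} to $\y\in\mathcal K$ with $\eps=d^*/2$. On $\{\sigma>1\}$ the integrand is at most $d^*(1+e^{-q})/2$. On $\{\sigma\le1\}$ the point $\Y=\Y(\sigma+)$ lies in $\mathcal B_\eps$ and satisfies $\Y\le\y+\pp$. Therefore
\[
\bb\cdot\Y=\min\{\bb\cdot\Y,\ b_1(Y_1\vee Y_2)\}\le a_q+p_1 .
\]
By Lemma~\ref{lem:cost}, the integrand is then at most $d^*-\min\{q,\eps\}$. Both bounds are smaller than $d^*$ and depend neither on $\y$ nor on the strategy. This contradicts $d^*=\sup_{\mathcal K}d$.

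Hence $d^*=0$. Lemma~\ref{lem:stop} now gives $d(\y)\le\eps$ for every $\eps>0$ and every $\y$ with $y_1\ge0$, including those with $y_2<0$. So $V=V^{*1}$ on $\mathcal D_1$.

For the second assertion, let $\y\ge\mathbf 0$ with $b_1y_1\ge a_q$, and put $m=y_1\vee y_2$. By the first assertion, $G_V(\y)\le G_V(m,m)=f(m)=f(y_1)$. Thus $V(\y)=V^{*1}(\y)$.

\smallskip
(b) The two inequalities in \eqref{eq:dpp} show that, for every strategy of type $i$ and every stopping time $\sigma$,
\begin{equation}\label{eq:gap}
V(\y)-V^{\LL}(\y)\ge\E\big[e^{-q\sigma}(V-V^{*i})(\Y(\sigma+));\ \sigma<\tau\big].
\end{equation}
Since $\psi(\y)\le\psi_1(y_1)\le\psi_1(0)<1$ for $\y\ge\mathbf 0$, Theorem~\ref{thm:exp} gives, for small $q$,
\[
V-V^{*1}\ge2\big(1-\psi_1(0)\big)\Big(\frac{b_1}{R_1}-\frac{b_2}{R_2}\Big)\ell-o(\ell)\ge1\qquad\text{on }[0,\infty)^2 .
\]
For any other $\y\in\mathcal S$, choose $t$ with $\y+\pp t\ge\mathbf 0$. If no claim occurs up to $t$, then $\Y(t+)\ge\mathbf 0$. So \eqref{eq:gap} with $\sigma=t$ gives $V(\y)-V^{*1}(\y)\ge e^{-(q+\lambda)t}$.

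\smallskip
(c) Since $p_2<p_1$, we can choose $0<s_1<s_2$ and $v_1<v_2$ with
\[
p_2s_2<v_1<v_2<p_1s_1,\qquad\PP(v_1\le U\le v_2)>0 .
\]
First let $\y\in\mathcal Z:=\{0\}\times[0,v_2]$. A type $2$ strategy is ruined at the latest when $\xi_2$ becomes negative. By \eqref{eq:dpp} at $\varrho$, uniformly on $\mathcal Z$,
\[
V^{*2}(\y)\le\E[\bb\cdot\bx(\varrho)]+\PP\big(\xi_2\ge0\text{ on }[0,\varrho]\big)G_V^*=\big(1-\psi_2(y_2)+o(1)\big)\frac\mu q .
\]
Put $s=(v_2+1)/(p_1-p_2)$. Restricting to the event of no claim up to $s$ and using $\psi_2\ge\psi_1$, we find
\[
\psi_2(y_2)-\psi(\y)\ge e^{-\lambda s}\big(\psi_1(p_1s-1)-\psi_1(p_1s)\big)>0 .
\]
By Theorem~\ref{thm:exp}, $V-V^{*2}\ge1$ on $\mathcal Z$ for small $q$.

Now let $\y\in\mathcal S$ be arbitrary, and choose $t\ge0$ with $\y+\pp t\ge\mathbf 0$. Consider the event that the first claim arrives in $[t+1,t+2]$, the next $j$ interarrival times lie in $[s_1,s_2]$, and these $j+1$ claims lie in $[v_1,v_2]$. It has positive probability. Since $p_2s_2<v_1$, we can fix $j$ so large that on this event $\xi_2$ is negative at the last of these claims.

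Take any type $2$ strategy. Since $v_2<p_1s_1$, on this event $Y_1=0$ during a time interval preceding each of these claims, up to ruin. Thus ruin occurs at the first of them that makes $Y_2$ negative, and shortly before it $\Y$ lies in $\mathcal Z$. So $\mathcal Z$ is entered before ruin and before time $t+2+js_2$. Applying \eqref{eq:gap} at the entrance time bounds $V(\y)-V^{\LL}(\y)$ below by a positive number that does not depend on the strategy.
\end{proof}

For $b_1\le b_2$ and $y_1\le y_2$, it is shown in \cite[Section 4]{SH} that either type $2$ is optimal or the optimally controlled process enters $\mathcal D_1$ with positive probability. Under \eqref{H} and for small $q$, part (c) excludes the first alternative. The following corollary covers type $1$ as well.

\begin{corollary}\label{cor}
Assume \eqref{H}, let $F$ have support $[0,\infty)$, and fix $0\le y_1<y_2$. Then, whatever the value of $b_1/b_2$, no bang strategy is optimal at $\y$ for sufficiently small $q$.
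\end{corollary}

\begin{proof}
Type $2$ is excluded by Theorem~\ref{thm:main}(c). By Theorem~\ref{thm:exp}, $q(V-V^{*1})(\y)\to\mu(\psi_1(y_1)-\psi(\y))$. This limit is positive. Indeed, with positive probability an early first claim makes $\xi_1$ negative but not $\xi_2$, and $\xi_2$ stays non-negative afterwards.
\end{proof}

Our proofs do not cover heavy-tailed claims or the boundary case $b_1/b_2=R_1/R_2>1$, and they give no explicit value of $q_0$. Where bang strategies fail, the exact form of an optimal strategy remains open.

\section{Exponential claims}\label{S5}

Let $U\sim\mathrm{Exp}(\gamma)$ and $r_i=\gamma p_i/\lambda$, so that \eqref{H} means $1<r_2<r_1$.

\begin{example}
Here $\kappa(\theta)=\lambda\theta/(\gamma-\theta)$. The function $p_1\theta-\kappa(\theta)$ has its maximum $\lambda(\sqrt{r_1}-1)^2$ at $\theta=\gamma(1-r_1^{-1/2})$. From \eqref{eq:Rformula} we obtain
\[
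\frac{R_1}{R_2}=
\begin{cases}
\dfrac{1-1/r_1}{1-1/r_2},& r_1\le r_2^2,\\[3mm]
\dfrac{(r_1-r_2)(\sqrt{r_1}+1)}{r_1(\sqrt{r_1}-1)},& r_1>r_2^2 .
\end{cases}
\]
The numerical study in \cite[Section 5]{SH} has $r_1=2$ and $r_2=4/3$. For these safety loadings $R_1/R_2=1+2\sqrt2/3\approx1.94$. At small discount rates, the range of proportions for which type $1$ is optimal on $\mathcal D_1$ therefore ends at $b_1\approx0.66$ instead of $b_1=1/2$.
\end{example}

\begin{example}
For every $b_1>b_2$ there is a discount rate at which type $1$ is not optimal at $\mathbf 0\in\mathcal D_1$. Define $q$ by $(q+\lambda)^2b_1=\lambda\gamma\bar c$; it is positive because $r_1>1$. For $m\ge0\ge z$, paying as much as possible from both branches has the value
\[
u(m,z)=b_1m+\frac{c_1+c_2e^{(q+\lambda)z/p_2}}{q+\lambda}.
\]
We have $u_m=b_1$ and $u_z(m,0)=b_2$. Using $u(m,z)\le b_1m+\bar c/(q+\lambda)$ inside the expectation, we get
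\[
p_1u_m+p_2u_z-(q+\lambda)u+\lambda\E[u(m-U,z-U);U\le m]\le-qb_1\Big(m-\frac{1-e^{-\gamma m}}\gamma\Big)\le0 .
\]
By Dynkin's formula, $u$ dominates the value of every type $1$ strategy. Hence $V^{*1}(\mathbf 0)=\bar c/(q+\lambda)$.

Now let branch two retain its premia up to a small level $Y_2=h$ until the first claim, and otherwise pay as much as possible. The retention costs $b_2h+O(h^2)$. The first claim is survived with probability $\gamma h+O(h^2)$, which gains
\[
\frac{\lambda\gamma\bar c}{(q+\lambda)^2}\,h+O(h^2)=b_1h+O(h^2).
\]
Thus $V(\mathbf 0)>V^{*1}(\mathbf 0)$. So the restriction on $q$ in Theorem~\ref{thm:main}(a) cannot be removed. For exponential claims satisfying \eqref{H}, type $1$ is optimal on $\mathcal D_1$ for \emph{every} $q>0$ if and only if $b_1\le b_2$.
\end{example}

\end{document}
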